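# An entropy threshold for WASP: memorization by subset posteriors in the binary parafac model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein posterior (WASP) splits $n$ observations into $K$ subsets of size $m$, raises each subset likelihood to the power $K$, and takes the barycenter of the resulting posteriors. We locate the point at which this construction fails in the Dirichlet process parafac model, one of the models in which it was introduced. The hyperparameters are fixed, $2\le K=O(\log m)$, and each observation consists of $p\sim c\log m$ independent Bernoulli($\theta_0$) responses, where $0<\theta_0<1/2$. Let $H$ be the entropy of one response. If $cH<1$, then the WASP of a marginal probability contracts at a polynomial rate. If $cH>1$, then its error is of exact order $1/K$, so it is inconsistent even with two subsets. The full data posterior has error $O(n^{-1/2})$ in both cases. We also find the exact exponent of the error on an interval below the threshold, and show that the failure above the threshold is inherited by the linear program used to compute the WASP.

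## 1 Introduction

Divide-and-conquer Bayesian methods must compensate for the fact that each machine sees only part of the data. The WASP of Srivastava et al. [15] uses the stochastic approximation (SA) of Minsker et al. [13], which counts every observation in a subset $K$ times. Consistency is obtained in [15] for a compact parameter set of fixed dimension, by treating the replicated subset as a sample of size $Km$, and a nearly parametric rate is stated for $K=O(\log n)$. The method is then applied to marginal probabilities in the probabilistic parafac model [6]. That model is designed for contingency tables with far more cells than observations, so one would like the guarantees to extend to growing tables.

This article shows how far they extend. The example is correctly specified and has a single latent class. It has two main features:

(a) When the entropy of an observation exceeds $\log m$ by a fixed factor, an SA subset posterior uses of order $m$ clusters. The ordinary posterior uses $O(p\log m)$.

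(b) Every cluster brings its own prior pseudo-counts. These shift a marginal probability by an amount of order $m/n=1/K$, in the same direction on all machines.

The threshold in (a) is the one at which the raw table of cell frequencies stops being consistent. It does not depend on the hyperparameters, and it is the same for $K=2$ as for $K\asymp\log m$.

Earlier work falls into three groups. The first gives guarantees for the WASP. Li et al. [8] prove an $o_p(m^{-1/2})$ approximation to the full posterior of a linear functional in regular models of fixed dimension. Srivastava et al. [16] obtain contraction rates under a bracketing entropy condition on the model. Szabó and van Zanten [17] obtain optimal rates in the Gaussian sequence model with a correctly tuned prior. Our growing tables lie outside the hypotheses of these theorems and of those in [15].

The second group concerns side effects of replication. The closest observation to ours is due to Entezari et al. [7]. They calculate the effect of an inflated likelihood on variances in linear regression, and report that it produces oversized trees in simulations with Bayesian additive regression trees. They do not prove inconsistency or a threshold.

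The third group concerns ordinary posteriors. Miller and Harrison [12] show that Dirichlet process mixtures can be inconsistent for the number of components while estimating the density well. Chandra et al. [3] show that the partition can degenerate when the dimension diverges and the sample size is fixed. Linero [9] gives an example in which a hyperprior on the concentration parameter leaves lasting weight on the base measure. In our example the ordinary posterior attains the parametric rate, and replication alone causes the failure.

## 2 Preliminaries

We describe the model and its WASP, and then recall the partition representation of the posterior.

### 2.1 Notations

Fix $\alpha,a>0$ and $\theta_0\in(0,1/2)$, and let $P=\mathrm{Bernoulli}(\theta_0)$. Logarithms are natural. For $q\in[0,1]$, let $h(q)$ be the binary entropy, let $D(q)=\mathrm{KL}\{\mathrm{Bernoulli}(q)\,\|\,P\}$, and put
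$$H=h(\theta_0),\qquad \ell(q)=h(q)+D(q)=-q\log\theta_0-(1-q)\log(1-\theta_0).$$
The function $\ell$ is increasing and $\ell(\theta_0)=H$. We write $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$. Positive constants $C,c_0,\gamma,\delta$ may change between statements. They depend only on $\alpha,a,\theta_0$ and the constants in the assumptions of Section 3.

### 2.2 The parafac model and its WASP

For $x\in\{0,1\}^p$ and $\psi\in[0,1]^p$, let $\phi_\psi(x)=\prod_j\psi_j^{x_j}(1-\psi_j)^{1-x_j}$. The model is
$$f_G=\int\phi_\psi\,dG(\psi),\qquad G\sim\mathrm{DP}(\alpha\nu^{\otimes p}),\qquad \nu=\mathrm{Beta}(a,a).$$
The marginal probability of response $j\ge1$ is $\theta_j=\int\psi_j\,dG$, and the functional of interest is $\theta_1$. The $n=Km$ observations are independent draws from $f_0=P^{\otimes p}$, split into subsets independently of their values.

For a subset $X=(X_1,\dots,X_m)$, put $L(G)=\prod_{i\le m}f_G(X_i)/f_0(X_i)$. Its SA posterior has density proportional to $L^K$ with respect to the prior. Let $\Pi^{\rm SA}_1,\dots,\Pi^{\rm SA}_K$ be the resulting laws of $\theta_1$. The WASP $\overline\Pi_n$ minimizes $\sum_kW_2^2(\cdot,\Pi_k^{\rm SA})$, and its quantile function is the average of the subset quantile functions [1]. The full data posterior of $\theta_1$ is $\Pi_n$. The risk of a random measure $\mu$ is
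$$\mathcal R(\mu)=\mathbb E\,W_2(\mu,\delta_{\theta_0}).$$
Throughout, $\mathbb P$ and $\mathbb E$ refer to the joint law of the data and the posterior draws.

### 2.3 Partition representation

The SA posterior is the posterior for $n$ items $(i,l)$, with $i\le m$ and $l\le K$, where item $(i,l)$ has value $X_i$. For a partition $\rho$ of the items into $J$ clusters, define
$$A(\rho)=\frac{\alpha^J}{(\alpha)_n}\prod_{B\in\rho}(|B|-1)!\,R(B),\qquad R(B)=\int\prod_{(i,l)\in B}\frac{\phi_\psi(X_i)}{f_0(X_i)}\,d\nu^{\otimes p}(\psi).$$
We use the following standard facts [2; 10].

- The prior mean of $L^K$ is $Z_K=\sum_\rho A(\rho)$, and $\rho$ has posterior probability $A(\rho)/Z_K$.
- Given $\rho$, the cluster parameters $\psi_{Bj}$ are independent $\mathrm{Beta}(a+n_{Bj},a+|B|-n_{Bj})$ variables, where $n_{Bj}=\sum_{(i,l)\in B}X_{ij}$.
- Given these parameters, $G\sim\mathrm{DP}(\alpha\nu^{\otimes p}+\sum_B|B|\delta_{\psi_B})$.

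The case $K=1$ is the ordinary posterior. We write $\|J\|=\{\mathbb E(J^2\mid X)\}^{1/2}$.

## 3 Contributions and main results

We first relate the error of a subset posterior to its number of clusters. We then determine this number and deduce the risk of the WASP. Limits are taken as $m\to\infty$, and the results use the following assumptions.

(A1) $(\log m)/p\to\lambda\in(0,\infty)$ ("*logarithmic dimension*").

(A1′) $(\log m)/p\to0$, $p\le m^{1/3}$, and $2H>\log\{(4a+2)/(a+1)\}$ ("*larger dimension*").

(A2) $2\le K=O(\log m)$ ("*few subsets*").

For $\lambda\ge H$, define
$$q_\lambda=\min\{\ell^{-1}(\lambda),1/2\},\qquad \zeta(\lambda)=1-h(q_\lambda)/\lambda,$$
where $\ell$ is extended as an affine function. The function $\zeta$ is continuous, vanishes at $H$, and is positive for $\lambda>H$. Proofs are in the supplementary materials after the references.

### 3.1 Clusters of a subset posterior

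**Lemma 3.1** *Let $K\ge1$ and $\bar X_j=m^{-1}\sum_iX_{ij}$. There are weights $\kappa_i\in[0,1/m]$, depending only on $\rho$, such that for every $j$*
$$\mathbb E(\theta_j\mid X,\rho)=\bar X_j+\sum_{i=1}^m\kappa_i(1/2-X_{ij}),\qquad \mathrm{Var}(\theta_j\mid X,\rho)\le\frac1{2n}.$$
*Their sum $\kappa$ satisfies $c_0J/n\le\kappa\le CJ/n$.*

**Lemma 3.2** *Let $n\ge2$, and let $\hat f$ be the empirical distribution of the subset.*

*(a) If $K=1$, then $\mathbb E\|J\|\le Cp\log n$.*

*(b) For every $K$, $\|J\|\le C\{n\,\mathrm{KL}(\hat f\,\|\,f_0)+p\log n\}$.*

*(c) Under (A2), $\|J\|\le Cm$ for every data set and all large $m$.*

Part (a) supplies two benchmarks. For the second, contract each ordinary subset posterior of $\theta_1$ about its mean by the factor $K^{-1/2}$, and let $\widetilde\Pi_n$ be the barycenter of the contracted measures.

**Proposition 3.1** *For $m\ge2$,*
$$\mathcal R(\Pi_n)\le C\Big(n^{-1/2}+\frac{p\log n}{n}\Big),\qquad \mathcal R(\widetilde\Pi_n)\le C\Big(n^{-1/2}+\frac{p\log m}{m}\Big).$$
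*Both are $O(n^{-1/2})$ under (A2) together with (A1) or (A1′).*

Thus splitting the data and taking a barycenter need not affect the rate. Replication changes the partition, as the next result shows.

**Proposition 3.2** *Assume (A2).*

*(a) If (A1) holds with $\lambda<H$, or if (A1′) holds, then $\mathbb P(J\ge\gamma m)\to1$ for some $\gamma>0$.*

*(b) If (A1) holds with $H\le\lambda<\ell(1/2)$, then $\log J/\log m\to1-\zeta(\lambda)$ in probability.*

By (9) below, the expected number of distinct response patterns in a subset is $m^{1-\zeta(\lambda)+o(1)}$ in case (b). Up to subpolynomial factors, the SA posterior therefore has as many clusters as there are observed patterns.

For large $K$ this is plausible, since the posterior approaches the maximum likelihood estimate $\hat f$. For $K=2$ and $\lambda$ near $H$, however, giving each observation its own cluster has negligible posterior probability. The proof instead finds many groups of bounded size whose members resemble one another by chance.

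### 3.2 Risk of the Wasserstein posterior

**Theorem 3.1** *Assume (A2). Suppose that (A1) holds with $\lambda<H$, or that (A1′) holds. Then*
$$\mathcal R(\overline\Pi_n)\asymp 1/K,$$
*and there is $\gamma>0$ such that*
$$\mathbb E\,\overline\Pi_n\big([0,\theta_0+\gamma/K]\big)\to0. \tag{1}$$

For fixed $K$, the WASP is inconsistent. For $K\asymp\log n$, its error is of order $1/\log n$. In both cases, equal-tailed credible intervals of any fixed level have coverage tending to zero. The next theorem shows that the threshold is sharp.

**Theorem 3.2** *Assume (A1) with $\lambda\ge H$, and (A2).*

*(a) If $\zeta(\lambda)>1/2$, then $\mathcal R(\overline\Pi_n)\asymp n^{-1/2}$.*

*(b) If $\zeta(\lambda)\le1/2$, then $\mathcal R(\overline\Pi_n)\le m^{-\zeta(\lambda)+o(1)}$. If also $\lambda<\ell(1/2)$, then $\mathcal R(\overline\Pi_n)=m^{-\zeta(\lambda)+o(1)}$.*

As the dimension grows, the WASP loses the parametric rate strictly before it reaches the entropy threshold.

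### 3.3 The estimate based on the linear program

In practice the subset posteriors are replaced by empirical measures $\widehat\Pi_k$ of draws. The linear program (LP) of [15] minimizes $\sum_kW_2^2(\mu,\widehat\Pi_k)$ over measures $\mu$ supported on the pooled draws.

**Theorem 3.3** *Under the conditions of Theorem 3.1, (1) remains true when $\overline\Pi_n$ is replaced by either of the following:*

*(a) the law of $K^{-1}\sum_kV_k$ under any coupling of $V_k\sim\Pi^{\rm SA}_k$;*

*(b) any solution of the LP for draws of $\theta_1$, with any numbers of draws, provided that each draw from subset $k$ has law $\Pi_k^{\rm SA}$ given the data.*

A Euclidean Wasserstein barycenter is the law of an average under some coupling, and $\theta_1$ is linear in $f_G$. Part (a) therefore also covers taking the barycenter of the entire probability table and extracting the marginal afterwards.

## 4 Examples

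### 4.1 Rare responses

Let $\theta_0=0.05$ and $p\sim c\log m$, and assume (A2). Then $1/H\approx5.037$, and $\zeta(1/c)=1/2$ at $c\approx0.727$. For every $\alpha$ and $a$, the risks are as follows.

| Dimension | Full posterior | WASP |
|---|---|---|
| $0<c\le0.72$ | $O(n^{-1/2})$ | $\asymp n^{-1/2}$ |
| $0.73\le c\le5.03$ | $O(n^{-1/2})$ | $m^{-\zeta(1/c)+o(1)}$, with $0<\zeta<1/2$ |
| $5.04\le c<\infty$ | $O(n^{-1/2})$ | $\asymp1/K$ |

### 4.2 Nearly balanced responses

Let $\theta_0=0.4$, $a=1$, and $K=2$. Then $1/H<1.49$ and $2H>\log3$. Applying Theorem 3.1 along subsequences shows that the risk of the WASP stays bounded away from zero for every sequence with $1.49\log m\le p\le m^{1/3}$.

More generally, fix $a$, $K\ge2$, and $\epsilon>0$. Taking $\theta_0$ close enough to $1/2$ gives inconsistency whenever the table has $2^p\ge m^{1+\epsilon}$ cells and $p\le m^{1/3}$.

## 5 Discussion

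Consistency of the ordinary subset posteriors does not imply consistency of their stochastic approximations, even for a standard prior, a correct model, and a scalar functional. In the example, the WASP needs about $e^{pH}$ observations on each machine when $p\asymp\log m$. The full posterior is consistent for the same functional whenever $p\log n=o(n)$.

The results have three limitations. First, when $\ell(1/2)\le\lambda\le2\log2$ we prove only an upper bound on the risk. This interval is empty if $\theta_0(1-\theta_0)<1/16$, and then the exponent is determined for every $\lambda\in(0,\infty)$. Second, the constant $\gamma$ from our proof can be very small near the threshold, so we make no finite sample claim about the survey analysis in [15]. Third, the theorems concern the exact SA posteriors with fixed $\alpha$. A sampler that mixes poorly, or that only approximates the powered likelihood, may behave differently.

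## References

[1] Agueh, M. and G. Carlier (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal. 43*.

[2] Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist. 2*.

[3] Chandra, N. K., A. Canale, and D. B. Dunson (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *JMLR 24*.

[4] Clarke, B. S. and A. R. Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory 36*.

[5] Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory 59*.

[6] Dunson, D. B. and C. Xing (2009). Nonparametric Bayes modeling of multivariate categorical data. *JASA 104*.

[7] Entezari, R., R. V. Craiu, and J. S. Rosenthal (2018). Likelihood inflating sampling algorithm. *Canad. J. Statist. 46*.

[8] Li, C., S. Srivastava, and D. B. Dunson (2017). Simple, scalable and accurate posterior interval estimation. *Biometrika 104*.

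[9] Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

[10] Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist. 12*.

[11] Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[12] Miller, J. W. and M. T. Harrison (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *JMLR 15*.

[13] Minsker, S., S. Srivastava, L. Lin, and D. B. Dunson (2014). Robust and scalable Bayes via a median of subset posterior measures. arXiv:1403.2660.

[14] Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inform. Transm. 23*.

[15] Srivastava, S., V. Cevher, Q. Tran-Dinh, and D. B. Dunson (2015). WASP: Scalable Bayes via barycenters of subset posteriors. *AISTATS*.

[16] Srivastava, S., C. Li, and D. B. Dunson (2018). Scalable Bayes via barycenter in Wasserstein space. *JMLR 19*.

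[17] Szabó, B. and H. van Zanten (2019). An asymptotic analysis of distributed nonparametric methods. *JMLR 20*.

# Supplementary materials

## A Shrinkage and upper bounds

**Proof of Lemma 3.1.** By Section 2.3,
$$\mathbb E(\theta_j\mid X,\rho)=\frac1{n+\alpha}\Big\{\frac\alpha2+\sum_B\frac{|B|(n_{Bj}+a)}{|B|+2a}\Big\}.$$
The summand equals $n_{Bj}+\frac{2a}{|B|+2a}\sum_{(i,l)\in B}(1/2-X_{ij})$, and $\sum_Bn_{Bj}=n\bar X_j$. If $B_{il}$ is the cluster containing $(i,l)$, the identity therefore holds with
$$\kappa_i=\frac1{n+\alpha}\Big\{\frac\alpha m+\sum_{l=1}^K\frac{2a}{|B_{il}|+2a}\Big\}\le\frac1m.$$
We have $(n+\alpha)\kappa=\alpha+\sum_B2a|B|/(|B|+2a)$. Each summand lies in $[2a/(1+2a),2a]$, which gives the bounds on $\kappa$.

Given the cluster parameters, $\theta_j$ has variance at most $1/\{4(n+\alpha+1)\}$. Its conditional mean has variance at most $\sum_B(|B|/n)^2/(4|B|)=1/(4n)$. Adding these proves the variance bound. ∎

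Lemma 3.1 shows that a subset posterior is within $n^{-1/2}+C\|J\|/n$ of $\delta_{\bar X_1}$ in $W_2$. The average of the subset sample means is the full sample mean. Minkowski's inequality for quantile functions then gives, for every $K\ge1$,
$$\mathcal R(\overline\Pi_n)\le2n^{-1/2}+C\,\mathbb E\|J\|/n. \tag{2}$$

**Proof of Lemma 3.2.** If $|\psi_j-\theta_0|\le\theta_0/n$, then coordinate $j$ contributes a factor of at least $(1-1/n)^n\ge1/4$ to the integrand of $R(B)$. This interval has $\nu$-mass at least $c_0/n$. Also $(\alpha)_n=\alpha(n-1)!\prod_{i<n}(1+\alpha/i)$. Hence
$$R(B)\ge e^{-Cp\log n}\ \text{ for every }B,\qquad \alpha(n-1)!\le(\alpha)_n\le\alpha(en)^\alpha(n-1)!. \tag{3}$$
The partition with one cluster gives $Z_K\ge e^{-Cp\log n}$.

Let $Z_K'$ be $Z_K$ with $2\alpha$ in place of $\alpha$. Then
$$\mathbb E(2^J\mid X)=\frac{(2\alpha)_nZ_K'}{(\alpha)_nZ_K}\le e^{Cp\log n}Z_K'.$$
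The function $(\log y)^2$ is concave for $y\ge e$. Jensen's inequality applied to $y=e\,2^J$ yields
$$\|J\|\log2\le Cp\log n+\log Z_K'.$$
For $K=1$ we have $\mathbb E\log Z_1'\le\log\mathbb EZ_1'=0$, which proves (a). The empirical distribution maximizes the likelihood, so $\log Z_K'\le n\,\mathrm{KL}(\hat f\|f_0)$. This proves (b).

For (c), fix the data. Represent the prior by normalizing the weights of a Poisson process $\Gamma=\{(w_b,\psi_b)\}$ with intensity $\alpha w^{-1}e^{-w}\,dw\,d\nu^{\otimes p}$. Put $g=\sum_bw_b\phi_{\psi_b}$ and $\Lambda(\Gamma)=\prod_ig(X_i)^K$. The total mass is independent of $G$, so tilting the law of $\Gamma$ by $\Lambda$ gives $G$ its SA posterior. The partition arises by allocating each item $(i,l)$ independently to atom $b$ with probability $\pi_{ib}=w_b\phi_{\psi_b}(X_i)/g(X_i)$.

We use the Mecke formula [11, Chapter 4]. For a Poisson process with intensity $\mu$ and $F\ge0$, it states that $\mathbb E\sum_{z\in\Gamma}F(z,\Gamma\setminus z)=\int\mathbb EF(z,\Gamma)\,d\mu(z)$. Applying it once for each cluster shows that, given $\rho$, the weight of the atom occupied by $B$ has density proportional to $w^{|B|-1}e^{-w}$. This weight is below $1/n$ with probability at most $1/n$. Thus the expected number of occupied atoms with weight below $1/n$ is at most one.

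Call atom $b$ *light* if $\Lambda(\Gamma)\le\sqrt m\,\Lambda(\Gamma\setminus b)$. By the Mecke formula, the tilted expected number of light atoms with weight at least $1/n$ is at most
$$\sqrt m\int_{1/n}^\infty\alpha w^{-1}e^{-w}\,dw\le\alpha\sqrt m\,(1+\log n).$$
The number $J'\le n$ of occupied light atoms therefore satisfies $\|J'\|^2\le Cn\sqrt m\log n=o(m^2)$.

An atom that is not light has $\prod_i(1-\pi_{ib})^K<m^{-1/2}$. By (A2),
$$\sum_i\pi_{ib}\ge1-\prod_i(1-\pi_{ib})>1-m^{-1/(2K)}\ge c_0.$$
Since $\sum_{i,b}\pi_{ib}=m$, there are at most $m/c_0$ such atoms. ∎

**Proof of Proposition 3.1.** The first bound follows from (2) with $K=1$ and Lemma 3.2(a). For the second, apply Lemmas 3.1 and 3.2(a) to each unreplicated subset. In expectation, the mean of $\widetilde\Pi_n$ is within $Cp(\log m)/m$ of the full sample mean. By Minkowski's inequality, its expected standard deviation is at most $K^{-1/2}\{m^{-1/2}+Cp(\log m)/m\}$. ∎

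## B Lower bounds on the number of clusters

We bound $Z_2$ from below using a partition with many small clusters. We then show that partitions with few clusters cannot account for this value.

The first lemma constructs the joint law of the responses within a small cluster. It exploits the logarithmic growth of the mutual information between a parameter and a sample, familiar from [4]. For $y\in\{0,1\}^s$, put
$$r(y)=\int_0^1\prod_{i=1}^s\Big\{\frac{\psi^{y_i}(1-\psi)^{1-y_i}}{P(y_i)}\Big\}^2d\nu(\psi).$$

**Lemma B.1** *Let $q\in[\theta_0,1/2)$ and $D(q)<\lambda<\ell(q)$. There are an integer $s\ge3$ and an exchangeable law $Q$ on $\{0,1\}^s$, with full support and Bernoulli($q$) marginals, such that*
$$D_t<D(q)+(t-1)\lambda\quad(2\le t\le s),\qquad E_Q\log r>2s\lambda+2. \tag{4}$$
*Here $Q_t$ is the law of $t$ coordinates and $D_t=\mathrm{KL}(Q_t\|P^{\otimes t})$.*

**Proof.** Put $\tau=\lambda-D(q)\in(0,h(q))$. For $b>0$, draw $\psi$ from $\mu_b=\mathrm{Beta}(bq,b(1-q))$, and then draw $y_1,y_2,\dots$ independently from Bernoulli($\psi$). Let $I_t$ be the mutual information between $\psi$ and $(y_1,\dots,y_t)$. Let $T_t$ be $th(q)$ minus the entropy of $(y_1,\dots,y_t)$. Then
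$$T_t=tI_1-I_t,\qquad D_t=tD(q)+T_t.$$

The quantity $I_1=h(q)-Eh(\psi)$ tends to $h(q)$ as $b\to0$ and to zero as $b\to\infty$. Choose $b_1<b_2$ with $I_1(b_1)>\tau>I_1(b_2)$. Since $\sum_{i\le s}y_i$ is sufficient, $I_s\le\log(s+1)$, and so $T_s/s\to I_1$. By continuity in $b$, for every large $s$ there is $b\in[b_1,b_2]$ with
$$T_s=(s-2)\tau.$$
Let $Q$ be the law of $(y_1,\dots,y_s)$ for this $b$.

The increment $T_t-T_{t-1}$ is the mutual information between $y_t$ and its predecessors. By exchangeability it is nondecreasing in $t$. Since $T_1=0$, for $2\le t\le s$ we get $T_t\le\frac{t-1}{s-1}T_s<(t-1)\tau$. This proves the first part of (4).

For the second part, use Jensen's inequality in the form $\log\int e^Fd\nu\ge\int F\,d\pi-\mathrm{KL}(\pi\|\nu)$, where $\pi$ is the conditional law of $\psi$ given $y$. On averaging over $y$, the divergence becomes $I_s+\mathrm{KL}(\mu_b\|\nu)$. Since $ED(\psi)=D(q)+I_1$,
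$$E_Q\log r\ge2s\{D(q)+I_1\}-I_s-\mathrm{KL}(\mu_b\|\nu)=2s\lambda-4\tau+I_s-\mathrm{KL}(\mu_b\|\nu).$$
Both $\mathrm{KL}(\mu_b\|\nu)$ and the differential entropy $\mathrm{Ent}(\mu_b)$ are bounded on $[b_1,b_2]$. The sample mean estimates $\psi$ with mean squared error at most $1/(4s)$, so the Gaussian maximum entropy bound gives
$$I_s\ge\mathrm{Ent}(\mu_b)-\tfrac12\log\{2\pi e/(4s)\}.$$
Thus $I_s\to\infty$ uniformly on $[b_1,b_2]$, and a large fixed $s$ completes the proof. ∎

The next proof uses a truncated second moment calculation of the kind used for soft covering [5].

**Lemma B.2** *Each of the following inequalities holds with probability tending to one.*

*(a) Under (A1) with $\lambda<H$, or under (A1′), $\log Z_2\ge\delta pm$ for some $\delta>0$.*

*(b) Under (A1), if $q\in(\theta_0,1/2)$, $D(q)<\lambda<\ell(q)$, and $\epsilon>0$, then $\log Z_2\ge pm\,e^{-p\{D(q)+\epsilon\}}$.*

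**Proof.** First assume (A1), and take $q=\theta_0$ in case (a). Let $s$ and $Q$ be as in Lemma B.1. Choose $\eta>0$ so small that $D(q)+3\eta<\lambda$ and $D_t+\eta<D(q)+(t-1)\lambda$ for $2\le t\le s$. In case (b), also require $3\eta<\epsilon$. Put $u_t=e^{p(D_t+\eta)}$, except that $u_1=1$ in case (a). Then
$$u_1=o(m),\qquad u_t=o(m^{t-1}u_1)\quad(2\le t\le s). \tag{5}$$

*Step 1: good sets.* For a set $U$ of $t\le s$ observations, let $X_{Uj}=(X_{ij})_{i\in U}$ and
$$\Omega_U=\prod_{j=1}^p\frac{Q_t(X_{Uj})}{P^{\otimes t}(X_{Uj})}.$$
Call a set $S$ of $s$ observations *good* if $\Omega_U\le u_{|U|}$ for every nonempty $U\subseteq S$, and
$$\sum_j\log r(X_{Sj})\ge p(2s\lambda+2).$$
Put $\omega_S=\Omega_S1\{S\text{ is good}\}$. Then $\mathbb E\omega_S$ is the probability that $S$ is good when its $p$ columns are independent draws from $Q$. By the law of large numbers and (4), it tends to one. In case (a), the condition for $|U|=1$ holds because $\Omega_U=1$.

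Suppose that $U=S\cap S'$ has $t\ge1$ elements. Given $X_U$, the variables $\omega_S$ and $\omega_{S'}$ are independent, and each has conditional mean at most $\Omega_U1\{\Omega_U\le u_t\}$. Since $\mathbb E\Omega_U=1$,
$$\mathbb E\,\omega_S\omega_{S'}\le u_t. \tag{6}$$
For disjoint sets, this expectation is at most one.

*Step 2: many disjoint good sets.* Let $Y_i$ be the average of $\omega_S$ over the sets containing $i$. Then $\bar Y=m^{-1}\sum_iY_i$ is the average over all sets. Two independent uniform sets of size $s$ meet in $t$ elements with probability $O(m^{-t})$. If both are conditioned to contain $i$, this probability is $O(m^{1-t})$. By (5) and (6),
$$\mathbb E\bar Y^2\le1+o(1),\qquad \mathbb EY_i^2\le\{1+o(1)\}u_1.$$
Hence $\bar Y\to1$ in probability. In case (a), $\mathbb E(Y_i-1)^2\to0$, so $m^{-1}\sum_iY_i^2\to1$ in probability. In case (b), Markov's inequality gives $m^{-1}\sum_iY_i^2\le e^{p\{D(q)+2\eta\}}$ with probability tending to one.

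Take a maximal family of disjoint good sets, and let $V$ be its union. Every good set meets $V$, so $\sum_{i\in V}Y_i\ge s^{-1}\sum_iY_i$. By the Cauchy–Schwarz inequality, the size of the family is
$$\frac{|V|}s\ge\frac{m\bar Y^2}{s^3\,m^{-1}\sum_iY_i^2}.$$
With probability tending to one, we can therefore choose $M$ disjoint good sets, where
$$M=\Big\lfloor\frac m{2s^3}\Big\rfloor\ \text{ in case (a)},\qquad M=\Big\lfloor\frac{m\,e^{-p\{D(q)+2\eta\}}}{2s^3}\Big\rfloor\ \text{ in case (b)}.$$
In both cases $M$ exceeds a positive power of $m$, and $sM<m$.

*Step 3: one partition.* Partition the $2m$ items by giving each chosen set a cluster that contains both copies of its members. Put all remaining items in one further cluster. Each chosen cluster has $R(B)=\prod_jr(X_{Sj})\ge e^{p(2s\lambda+2)}$. By (3) and the bound $(2m-2sM-1)!/(2m-1)!\ge(2m)^{-2sM}$,
$$\log Z_2\ge M\{p(2s\lambda+2)-2s\log(2m)+\log\alpha\}-Cp\log m\ge Mp$$
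for large $m$. This proves both claims under (A1).

Under (A1′), use the partition in which the two copies of each observation form a cluster. For $s=1$ we have $r(y)=(a+1)/\{(4a+2)P(y)^2\}$. The law of large numbers gives
$$\log Z_2\ge mp\Big\{2H-\log\frac{4a+2}{a+1}+o_p(1)\Big\}-Cm\log m.$$
Since $\log m=o(p)$, claim (a) follows. ∎

**Lemma B.3** *Let $K\ge2$, let $J_0\in\{1,\dots,m\}$ be deterministic, and put $\beta=e+em/J_0$. With probability at least $1-e^{-p}$,*
$$\mathbb P(J\le J_0\mid X)\le\exp\{\alpha+4KpJ_0\log\beta-(K/2)\log Z_2\}. \tag{7}$$

**Proof.** Let $L^*$ be the supremum of $L(G)$ over measures with at most $J_0$ atoms. Then $\mathbb EL^*$ is the sum, over all data sets, of the maximized likelihood. We bound this sum by Shtarkov's counting argument [14].

Introduce labels $z_i\in\{1,\dots,J_0\}$ and move the supremum inside the sum over labels:
$$\mathbb EL^*\le\sum_{x,z}\ \sup_{w,\psi}\ \prod_{i=1}^mw_{z_i}\phi_{\psi_{z_i}}(x_i).$$
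The product depends only on the component sizes and the coordinate totals within each component. All pairs $(x,z)$ with the same values of these statistics have a common maximizer, so together they contribute at most one. There are at most $\beta^{J_0}$ vectors of sizes. For each of them, the arithmetic-geometric mean inequality bounds the number of arrays of totals by $(1+m/J_0)^{pJ_0}$. Thus $\mathbb EL^*\le\beta^{J_0(p+1)}$. By Markov's inequality, with probability at least $1-e^{-p}$,
$$L^*\le\beta^{J_0(2p+1)}. \tag{8}$$

For $j\le J_0$, average $L^K$ over mixtures with $j$ atoms drawn from $\nu^{\otimes p}$ and $\mathrm{Dirichlet}(1,\dots,1)$ weights. Expand over the labels of the $n$ items, and keep only labelings that use all $j$ labels. This gives
$$(L^*)^K\ge\frac{j!\,(j-1)!}{(n+j-1)!}\sum_{|\rho|=j}\prod_{B\in\rho}|B|!\,R(B).$$
Using $(\alpha)_n\ge\alpha(n-1)!$, we obtain
$$\sum_{|\rho|\le J_0}A(\rho)\le(L^*)^K\sum_{j\le J_0}\frac{\alpha^{j-1}}{(j-1)!}\binom{n+j-1}{j}\le e^\alpha\beta^{KJ_0}(L^*)^K.$$
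The last step uses $\binom{n+J_0}{J_0}\le(e+eKm/J_0)^{J_0}\le\beta^{KJ_0}$. Finally, $Z_K\ge Z_2^{K/2}$ by Jensen's inequality under the prior. Dividing by $Z_K$ and applying (8) proves (7). ∎

**Proof of Proposition 3.2.** For (a), choose $\gamma\in(0,1)$ with $4\gamma\log(e+e/\gamma)<\delta/4$, where $\delta$ is from Lemma B.2(a). Apply (7) with $J_0=\lfloor\gamma m\rfloor$. With probability tending to one, its right side is at most $e^{\alpha-\delta Kpm/4}$.

For the lower bound in (b), note that $D(q_\lambda)=\lambda\zeta(\lambda)<\lambda$. Choose $q\in(q_\lambda,1/2)$ and $\epsilon>0$ with $D(q)+\epsilon<\lambda$, and put $m'=me^{-p\{D(q)+\epsilon\}}$. Since $\ell(q)>\lambda$, Lemma B.2(b) gives $\log Z_2\ge pm'$ with probability tending to one. With $J_0=\lfloor m'/\log^2m\rfloor$, the right side of (7) is then at most $e^{\alpha-Kpm'/4}$ for large $m$. Letting $\epsilon\downarrow0$ and $q\downarrow q_\lambda$ proves the lower bound.

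We prove the upper bound for every $\lambda\ge H$. Group patterns by their number of ones, and use $e^{ph(k/p)}/(p+1)\le\binom pk\le e^{ph(k/p)}$. This gives
$$\sum_x\min\{f_0(x),1/m\}=\exp\Big[-p\min_q\max\{D(q),\lambda-h(q)\}+o(p)\Big]=m^{-\zeta(\lambda)+o(1)}. \tag{9}$$
To evaluate the minimum when $\lambda\le\ell(1/2)$, note that the two terms agree at $q_\lambda$. The first is larger to the right of $q_\lambda$, and the second is larger to the left. When $\lambda>\ell(1/2)$, the minimum is $\lambda-\log2$, attained at $q=1/2$. The expected number of distinct patterns is within a constant factor of $m$ times the sum in (9).

We have $\mathbb E\{\hat f(X_1)\mid X_1\}\le f_0(X_1)+1/m$. Also $\log(1+y)\le Cp\min(1,y)$ for $0\le y\le\theta_0^{-p}$. Jensen's inequality and (9) give
$$\mathbb E\,\mathrm{KL}(\hat f\|f_0)\le\mathbb E\log\Big\{1+\frac1{mf_0(X_1)}\Big\}\le m^{-\zeta(\lambda)+o(1)}.$$
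By Lemma 3.2(b) and $\zeta(\lambda)<1$,
$$\mathbb E\|J\|/n\le m^{-\zeta(\lambda)+o(1)}\qquad(\lambda\ge H). \tag{10}$$
Since $n=m^{1+o(1)}$, Markov's inequality completes the proof. ∎

## C Proofs of the theorems

**Proof of Theorem 3.1.** The upper bound on the risk follows from (2) and Lemma 3.2(c). Lemmas 3.1 and 3.2(c) also give $\mathbb E\kappa\le C/K$.

Put $S_j=\sum_i\kappa_i(X_{ij}-\theta_0)$. By Lemma 3.1, a draw from one subset posterior satisfies
$$\theta_1-\theta_0=\kappa(1/2-\theta_0)+\xi,\qquad \mathbb E|\xi|\le\mathbb E|S_1|+2m^{-1/2}. \tag{11}$$
The weights depend on the data, so we control $S_1$ by a uniform bound. The joint law of $(X,\rho)$ is invariant under permutations of the $p$ responses. Hence $\mathbb E|S_1|=\mathbb E\,p^{-1}\sum_j|S_j|$.

For $\sigma\in\{-1,1\}^p$, let $v_i(\sigma)=p^{-1}\sum_j\sigma_j(X_{ij}-\theta_0)\le1$. Since $0\le\kappa_i\le1/m$, for every $\eta>0$
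$$\frac1p\sum_j|S_j|=\max_\sigma\sum_i\kappa_iv_i(\sigma)\le\eta\kappa+\max_\sigma\frac1m\sum_i1\{v_i(\sigma)>\eta\}.$$
For fixed $\sigma$, the indicators are independent, and Hoeffding's inequality bounds their mean by $e^{-2p\eta^2}$. The sub-Gaussian maximal inequality over the $2^p$ sign vectors gives
$$\mathbb E|S_1|\le C\eta/K+e^{-2p\eta^2}+\sqrt{p/m}.$$
The last two terms are $o(1/K)$, because $K=O(p)$, $K=O(\log m)$, and $p\le m^{1/3}$ for large $m$. Since $\eta$ is arbitrary, $\mathbb E|\xi|=o(1/K)$.

By Proposition 3.2(a) and Lemma 3.1, there is $\gamma>0$ such that $\kappa(1/2-\theta_0)\ge2\gamma/K$ with probability tending to one. With $t=\theta_0+2\gamma/K$, (11) gives
$$\mathbb E(t-\theta_1)_+\le\mathbb E|\xi|+\frac{2\gamma}K\,\mathbb P\{\kappa(1/2-\theta_0)<2\gamma/K\}=o(1/K). \tag{12}$$
The function $(t-\cdot)_+$ is convex, so the same bound holds for the average of the $K$ subset draws under any coupling. By Markov's inequality, this average is at most $t-\gamma/K$ with probability tending to zero. The quantile coupling gives (1), which implies $\mathcal R(\overline\Pi_n)\ge\{\gamma-o(1)\}/K$. ∎

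**Proof of Theorem 3.2.** Both upper bounds follow from (2) and (10). For the lower bounds, note that the mean of $\overline\Pi_n$ is the average of the subset posterior means, and that its distance from $\theta_0$ is at most $W_2(\overline\Pi_n,\delta_{\theta_0})$.

In case (a), the expected distance from this mean to the full sample mean is at most $\mathbb E\kappa$, which is $o(n^{-1/2})$ by (10). The full sample mean has expected absolute error of order $n^{-1/2}$. This proves (a).

Now let $\lambda<\ell(1/2)$, and fix $q'\in(q_\lambda,1/2)$. Put $\bar X_{i\cdot}=p^{-1}\sum_jX_{ij}$. Lemma 3.1, invariance under permutations of the responses, and the Chernoff bound give
$$\mathbb E\theta_1-\theta_0=\mathbb E\sum_i\kappa_i(1/2-\bar X_{i\cdot})\ge(1/2-q')\,\mathbb E\kappa-\mathbb P(\bar X_{1\cdot}>q')\ge(1/2-q')\,\mathbb E\kappa-e^{-pD(q')}.$$
Proposition 3.2(b) and Lemma 3.1 show that $\mathbb E\kappa\ge m^{-\zeta(\lambda)-o(1)}$. The subtracted term is smaller by a power of $m$, because $D(q')>D(q_\lambda)=\lambda\zeta(\lambda)$. Hence $\mathcal R(\overline\Pi_n)\ge m^{-\zeta(\lambda)-o(1)}$. ∎

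**Proof of Theorem 3.3.** Part (a) was established after (12).

For (b), glue the optimal transport plans of an LP solution along their common marginal. This gives variables $(U,V_1,\dots,V_K)$, where $U$ follows the solution and $V_k\sim\widehat\Pi_k$. Let $\bar V=K^{-1}\sum_kV_k$. Since
$$\sum_k(U-V_k)^2=K(U-\bar V)^2+\sum_k(V_k-\bar V)^2,$$
optimality forces $U$ to be, almost surely, a pooled draw nearest to $\bar V$.

Take $t$ as in (12), and put $S=K^{-1}\sum_k(t-V_k)_+$. We claim that $(t-U)_+\le5S$. Suppose instead that $u=t-U>5S$. Then $\bar V-U\ge u-S>4u/5$, and the fraction $\varphi$ of indices with $V_k\le U$ is at most $S/u<1/5$.

For these indices, $V_k-U\ge-(t-V_k)_+$. For all other indices, $V_k-U\ge2(\bar V-U)$, because $V_k$ is itself a pooled draw and cannot be nearer to $\bar V$ than $U$ is. Averaging over $k$ gives
$$S\ge(1-2\varphi)(\bar V-U)>12u/25,$$
which contradicts $u>5S$.

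Thus $\mathbb E(t-U)_+\le5\,\mathbb ES=o(1/K)$ by (12), and Markov's inequality gives (1) for the LP solution. ∎
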